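# Fault-Tolerant Constraint Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive constraint acquisition learns a constraint network from a user who classifies partial assignments. Existing convergence guarantees assume that no answer is wrong, and repeating a query does not help when a mistake is persistent. We show that, over every finite constraint language, a network on $n$ variables can be learned exactly in randomized polynomial time even if the user errs or abstains on $n^{O(\log n)}$ queries, chosen maliciously before the session. Our main result is a dichotomy. For each finite language, either this quasi-polynomial number of faults is the most that polynomially many queries can overcome, or a polynomial-time algorithm overcomes $2^{n^{\Omega(1)}}$ faults. A decidable condition separates the two cases. We also show that any deterministic acquisition algorithm can be protected against polynomially many such faults with a polylogarithmic overhead in queries. Finally, we consider faults chosen during the session. An omission then costs a constant number of queries, whereas the asymptotic cost of a lie is the non-redundancy of the language, up to a constant factor.

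## 1 Introduction

Writing a constraint model takes expertise that many potential users of constraint programming lack. Interactive constraint acquisition asks less of them: they only have to say whether a proposed assignment breaks one of their requirements. QuAcq [6] and MQuAcq [18] recover the model from polynomially many such *partial queries*.

These algorithms trust every answer. One wrong "yes" deletes a true constraint for good, and one wrong "no" can introduce a false one. Yet sessions take thousands of queries, and the user may be a person or a trained classifier [5]. Tsouros and Stergiou [18, Section 10.3] raise the problem of acquisition from *limited* and *malicious* partial queries, whose answers may be missing or wrong. The difficult case is that of persistent faults, where the same query always receives the same answer. The general methods for this case rely on equivalence queries, which the user is not expected to answer.

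In this paper we solve the problem with partial queries alone. We first suppose that the user is unreliable on an unknown set of $\ell$ queries. This set may depend on the target and on the algorithm, but not on the algorithm's random choices.

Our main result classifies all finite languages (Theorem 1). Every language can be learned in polynomial time for $\ell=n^{O(\log n)}$. For instance, the user may be wrong on every query with at most $\log n$ variables. If the language admits a finite configuration that we call an *obstruction*, this threshold is exact. If it does not, a polynomial-time algorithm based on local consistency tolerates $2^{n^{\Omega(1)}}$ faults. No language has a threshold in between. Both algorithms also withstand persistent random errors at any constant rate below $1/2$.

Next, we show that the query savings of existing algorithms can be kept. A wrapper around any deterministic algorithm tolerates polynomially many faults with polylogarithmic overhead (Theorem 2). For languages closed under fixing arguments, the overhead is constant (Theorem 3). The number of faults may thus far exceed the number of queries posted.

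Lastly, we let the user choose polynomially many faults, say $k$, after seeing the queries. Omissions then add $O(k)$ queries (Theorem 4). Lies require $\Omega(k\nu)$ queries, where $\nu$ is the size of the largest non-redundant network. We match this bound for every language, within a factor $O(\log n)$ when $k\ge n$ and within a constant factor when $k$ is a large enough polynomial (Theorem 5).

Sections 2 and 3 give related work and definitions. Section 4 develops two functions used throughout. The dichotomy is proved in Section 5, the wrapper is the subject of Section 6, and Section 7 treats adaptive faults. Section 8 discusses limitations and Section 9 concludes.

## 2 Related Work

Partial queries were introduced with QuAcq [6]. For a perfect user, Bessiere, Carbonnel and Katsirelos [7] proved that $\Omega(\nu)$ queries are necessary and that $O(\mathrm{CL}\cdot\log n)$ suffice, where CL is the chain length of the language. The two parameters can differ asymptotically [10].

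The closest work is that of Tsouros, Stergiou and Bessiere [19]. They allow the reply "I don't know", and give algorithms for independent omissions and for omissions caused by gaps in the user's knowledge. The answers that are given are assumed correct. Noisy data have been considered in passive acquisition [16]. FastCA [5] examines the candidate constraints one at a time. This limits the spread of an error, but the learned network may still be wrong.

In exact learning, limited and malicious membership queries were studied in [3, 8]. Those learners use equivalence queries and are allowed time polynomial in the number of faults. Persistent random omissions and errors were introduced in [4] and [14]. Faulty oracles have also been studied for preference networks [1] and for partitions [12].

We use several known ideas. Replacing a query by random related queries is self-correction [9], and cross-checking related queries also appears in [1]. Locating a scope by discarding blocks of variables is standard in hypergraph learning [2]. Section 5 uses strong local consistency [13] and a shrinking argument in the spirit of [15]. Section 7 combines the weight method for searching with lies [17] with a small-basis argument reminiscent of Clarkson's [11].

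## 3 Background

### 3.1 Vocabulary and Constraint Networks

There are $n$ variables $X$ with a common domain $D$ of size $d\ge2$. A *language* $\Gamma$ is a finite set of nonempty relations over $D$ of arity at most $r$. The *bias* $B$ consists of all constraints obtained by applying these relations to variables of $X$, with repetitions allowed. Thus $|B|=O(n^r)$. The language is fixed and $n$ is large.

An *example* $e_Y$ assigns values to the variables in $Y\subseteq X$. It *violates* $c$ if $scope(c)\subseteq Y$ and its restriction to $scope(c)$ is a tuple forbidden by $c$. We write $\kappa_C(e)$ for the set of constraints of $C$ that $e$ violates, and $C[Y]$ for those whose scope lies in $Y$. The *solutions* of $C$ are the complete assignments that violate none of its constraints. Networks with the same solutions are *equivalent*.

A network is *non-redundant* if each of its constraints is violated by a complete assignment that satisfies all the others. We write $\nu$ for the largest size of a non-redundant subset of $B$. We assume that some relation of $\Gamma$ forbids a tuple. Placing it on disjoint scopes shows that $\nu\ge\lfloor n/r\rfloor$.

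### 3.2 Interactive Learning with a Faulty User

The *target* is an unknown network $C_T\subseteq B$, not necessarily normalized. An example is *positive* if it violates no constraint of $C_T$, and *negative* otherwise. A *query* asks the user to classify an example. The learner *converges* if it returns a subset of $B$ equivalent to $C_T$.

The user replies "yes", "no" or "?", and a repeated query receives its earlier reply. Three kinds of fault may occur together.

* **Fixed faults.** A set $E$ of at most $\ell$ examples is chosen before the learner makes any random choice. Replies on $E$ are arbitrary.
* **Random faults.** A new query outside $E$ receives a random tentative reply. Conditioned on the whole past, this reply satisfies $\Pr[\text{correct}]-\Pr[\text{wrong}]\ge\gamma$, for a constant $\gamma>0$. A "?" counts as neither.
* **Adaptive faults.** An adversary watching the session may overwrite up to $k$ tentative replies.

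There are no random faults when $\gamma=1$. Independent errors at rate $\eta<1/2$ give $\gamma=1-2\eta$. The learner knows $\gamma$ and the bounds $\ell\ge1$ and $k=n^{O(1)}$. We put $\lambda=\log\ell/\log n$.

We say that $\Gamma$ *tolerates* $\ell=\ell(n)$ faults if some learner posting $n^{O(1)}$ queries converges with probability at least $2/3$, for every target and every user with $\ell$ fixed faults and no others.

**Example 1.** Let $D=\{1,2,3\}$ and $C_T=\{x_1\ne x_2,\ x_2\ne x_3\}$. If the user wrongly accepts $(x_1,x_2)=(1,1)$, then QuAcq discards $x_1\neq x_2$. To obtain a second opinion, we can add a randomly chosen variable and try its three values. All three new examples are negative. For a tuple that extends to a solution, at least one would be positive.

## 4 Functions for Reliable Classification

Function *Check* classifies a large example. Function *Test* examines a candidate constraint $c$. We call its verdict *correct* unless it rejects a member of $C_T$ or accepts a constraint that $C_T$ does not imply.

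### 4.1 Check and Test description

Each function takes a majority vote over $\rho$ *trials*. Let $M=n^{O(1)}$ bound the number of trials in the session, where a query posted outside the two functions counts as one trial. Put

$$\Lambda=4n^3M(\ell+n^2M),\qquad b=\lceil\log_2\Lambda\rceil,\qquad m=\lceil(4r+24)/\gamma^2\rceil,\qquad K=mb .$$

Thus $K=O(\log(n\ell))$. The replies "yes", "no" and "?" have *scores* $1$, $-1$ and $0$.

**Algorithm 1: one trial of Check$(e_Y)$, for $|Y|\ge K$**

1. Draw disjoint sets $Z_1,\dots,Z_m\subseteq Y$ of size $b$ uniformly at random.
2. Post the $m$ restrictions $e_{Y\setminus Z_i}$.
3. Return "yes" if their total score is positive, and "no" otherwise.

We use *Test* only when $\log\ell=n^{o(1)}$. Let $s$ be the least integer with $\binom{\lfloor n/2\rfloor}{s}\ge\Lambda$. The inequality $\binom Ns\ge(N/s)^s$ gives

$$s\le(1+o(1))\lambda+O(1).$$

Let $g\ge2$ be the least integer with $d^{\,r+s+g}\exp\big(-\gamma^2\binom g2/2\big)\le1/10$. Then $g^2=O(s)$.

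**Algorithm 2: one trial of Test$(c)$**

1. Fix a set $Z$ of $g$ variables outside $scope(c)$. Draw a set $P$ of $s$ further variables uniformly at random.
2. Post $t\cup\sigma\cup\tau$ for every forbidden tuple $t$ of $c$, every $\sigma\in D^P$, and every assignment $\tau$ of two variables of $Z$.
3. Reject $c$ if, for some $t$, some $\sigma$ and some assignment of all of $Z$, the $\binom g2$ queries that agree with them have positive total score. Otherwise accept $c$.

### 4.2 Analysis

A set of variables is *spent* if it is the variable set of a member of $E$ or of a query already posted. A trial is *fresh* if it uses no set that was spent when it began. The queries of a fresh trial are distinct, new and outside $E$.

**Lemma 1.** *With probability at least $1-1/(4n)$, all trials of Check and Test are fresh.*

*Proof.* A trial uses at most $n^2$ sets, so at most $\ell+n^2M$ sets are ever spent. Given the history before a trial, each set that it uses is uniformly distributed over at least $\Lambda$ sets. For *Check* this holds because $\binom{|Y|}{b}\ge m^b\ge\Lambda$, and for *Test* by the choice of $s$. The union bound gives a failure probability of at most $n^2M(\ell+n^2M)/\Lambda=1/(4n)$. ∎

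**Lemma 2.** *Conditioned on the past, the verdict computed from the tentative replies of a fresh trial is incorrect with probability at most $1/10$. If $\gamma=1$, it is always correct.*

*Proof.* Let $\xi_i$ be $1$, $-1$ or $0$ according as the $i$-th tentative reply is correct, wrong or missing. For any $N$ specified queries of the trial, the Azuma–Hoeffding inequality gives

$$\Pr\Big[\sum\xi_i\le\gamma N-x\Big]\le e^{-x^2/(2N)}.$$

In *Check*, we therefore have $\sum\xi_i>\gamma m/2\ge2r$, except with probability $e^{-\gamma^2m/8}\le e^{-3}$. If $e_Y$ is positive, so are all its restrictions, and the score is $\sum\xi_i>0$. If $e_Y$ violates $c\in C_T$, then $scope(c)$ meets at most $r$ of the sets $Z_i$. At most $r$ restrictions are then positive, and the score is at most $2r-\sum\xi_i<0$.

In *Test*, step 3 considers at most $d^{r+s+g}$ groups of queries. By the choice of $g$, all of them have $\sum\xi_i>0$, except with probability $1/10$. If $c\in C_T$, every query is negative, so every group has negative score and $c$ is accepted. If a solution of $C_T$ violates $c$, its restrictions form a group of positive queries, and $c$ is rejected.

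When $\gamma=1$, every $\xi_i$ equals $1$ and neither exception occurs. ∎

**Proposition 1.** *For any polynomial number of calls, there is a choice of $\rho=O(k+\log n)$ for which all calls are correct with probability at least $1-1/(2n)$. If $\gamma=1$ and $k=0$, then $\rho=1$ suffices. Check posts $O(\rho)$ queries. Test posts $O(\rho s d^s)$ queries and takes time $n^{O(1)}d^{O(s)}$.*

*Proof.* Take $\rho\ge4k+c_0\log n$ for a large constant $c_0$. By Lemma 2 and Azuma–Hoeffding, the probability that a given call has $\rho/4$ or more fresh trials with incorrect tentative verdicts is at most $e^{-0.045\rho}$. Summed over all calls, this is at most $1/(4n)$. Fresh trials share no query, so the adversary affects at most $k\le\rho/4$ of them. Lemma 1 completes the proof of correctness. The costs can be read from the algorithms. ∎

From now on we assume that all calls are correct. A run that exceeds its stated bound is cut off.

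**Proposition 2.** *For every language and $\log\ell=n^{o(1)}$, a learner converges with probability at least $1-1/n$ using $n^{O(1)}d^{(1+o(1))\lambda}$ queries and time $n^{O(1)}2^{O(\lambda)}$.*

*Proof.* Call *Test* on every member of $B$. The accepted constraints include $C_T$ and are implied by it. ∎

## 5 Fault Tolerance of Constraint Languages

Proposition 2 gives a polynomial algorithm for $\ell=n^{O(\log n)}$. Beyond that point, the user can spoil all queries up to a superlogarithmic size, and trying every assignment of the added variables is too expensive. The learner must know which values to add. We now characterize the languages for which this is possible.

### 5.1 Obstructions

A *configuration* $(U,V,C,\pi,A)$ consists of disjoint finite sets of variables $U$ and $V$, a network $C$ over $\Gamma$ on $U\cup V$, an assignment $\pi$ of $U$, and a nonempty set $A\subseteq D$. We require that $U$ is the scope of a constraint of $C$ that $\pi$ violates.

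An assignment of $U\cup V$ is *admissible* if it equals $\pi$ on $U$ and takes values in $A$ on $V$. Given a forbidden tuple $t$ of a constraint $c\in C$ and a value $z\in D$, let $e(t,z)$ be the example that equals $t$ on $scope(c)$ and $z$ on all of $V\setminus scope(c)$.

**Definition.** The configuration is an *obstruction* if, for every $c\in C$, every forbidden tuple $t$ of $c$, every $z\in D$ and every admissible $a$, there exist

* an admissible $a^*$ that agrees with $a$ on $scope(c)$, and
* a constraint $c^*\in C$ that is satisfied by $a^*$ and violated by $e(t,z)$.

Informally, whichever value is used to pad a question about $c$, another constraint can mask the answer.

**Proposition 3.** *If $\Gamma$ has an obstruction, then converging with probability $2/3$ against $\ell$ fixed faults requires $2^{\Omega(\lambda)-O(1)}$ queries. This holds even if all faults are omissions, or all are wrong negative replies.*

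*Proof.* Regard $U$ as a subset of $X$. Let $\hat C$ contain the images of the constraints of $C$ under all injections $f:U\cup V\to X$ that fix $U$ pointwise. Let $a$ equal $\pi$ on $U$ and take independent uniform values in $A$ elsewhere. Let $T_a$ consist of the constraints of $\hat C$ that $a$ satisfies. Then $a$ is a solution of $T_a$ but not of $\hat C$.

Put $q=\lfloor\log\ell/\log(nd+1)\rfloor$. There are at most $(nd+1)^q\le\ell$ examples with at most $q$ variables. On all of them the user gives the same reply, "?" or "no", whatever the target. Another example $e$ can separate the targets $\hat C$ and $T_a$ only if it violates $\hat C$ and is positive for $T_a$. We bound the probability of this for a fixed $e$.

Suppose that $e$ violates $f(c)$, through the forbidden tuple $t$ of $c$. Some value $z$ is given by $e$ to at least $(q-2r)/d$ variables outside $U\cup scope(f(c))$. Among these choose $J=\lfloor(q-2r)/(d|V|)\rfloor$ disjoint sets of size $|V|$. Let $f_j$ be an injection that agrees with $f$ on $U\cup scope(c)$ and maps the rest of $V$ into the $j$-th set.

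Condition on the values of $a$ on $scope(f(c))$. The definition supplies $a^*$ and $c^*$ for these values. The events $a\circ f_j=a^*$ are independent, and each has probability at least $d^{-|V|}$. If one of them occurs, then $f_j(c^*)$ belongs to $T_a$ and is violated by $e$. Hence $e$ separates the two targets with probability at most $\theta=(1-d^{-|V|})^J$.

Run a learner with $N$ queries on the target $\hat C$. Its queries are independent of $a$. With the same random choices, its run on $T_a$ is therefore identical, except with probability at most $N\theta$. The two targets are inequivalent, so $N\theta\ge1/3$. ∎

### 5.2 SieveAcq description

Suppose now that $\Gamma$ has no obstruction. Our algorithm, SieveAcq, consults the user only through *Check*.

Put $L=r(d+2)$, and call an example with at most $L$ variables a *pattern*. The algorithm keeps a network $C$ and a family $\mathcal F$ of patterns, with the following invariant.

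> **(I)** $C_T\subseteq C$, and $\mathcal F$ contains every pattern that extends to a solution of $C_T$.

To *propagate* is to apply two rules until neither applies. First, delete a pattern if one of its restrictions is not in $\mathcal F$. Second, delete a pattern $p$ with fewer than $L$ variables if, for some other variable $y$, no extension $p\cup\{y=v\}$ is in $\mathcal F$. Both rules preserve (I).

The key step finds many variables that, once a few others are fixed, range freely over a common set of values.

**Lemma 3.** *Assume that $n-r\ge2K\,(2(Kd)^r)^d$. Let $\mathcal F$ be propagated, and let $\pi\in\mathcal F$ have at most $r$ variables. In polynomial time we can find an extension $p\in\mathcal F$ of $\pi$ with at most $L-r$ variables, a set $V$ of $K$ other variables, and a nonempty $A\subseteq D$, such that:*

1. *if $y\in V$ and $p\cup\{y=v\}\in\mathcal F$, then $v\in A$;*
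2. *$p\cup w\in\mathcal F$ whenever $w$ assigns values in $A$ to at most $r$ variables of $V$.*

*Proof.* We keep $p\in\mathcal F$, a set $A$, and a pool $W$ of variables outside $p$, all of which satisfy (1). Initially $p=\pi$, $A=D$, and $W$ holds all variables outside $\pi$.

Starting from $V=\emptyset$, add variables of $W$ to $V$ as long as (2) is preserved. If $|V|$ reaches $K$, we are done. Otherwise every $y\in W\setminus V$ has a witness $(w,v)$, where $w$ assigns values in $A$ to at most $r-1$ variables of $V$, $v\in A$, and

$$p\cup w\cup\{y=v\}\notin\mathcal F .$$

There are at most $(Kd)^r$ possible witnesses. If $|W|\ge2K$, one of them serves at least $|W|/(2(Kd)^r)$ variables. Make these variables the new pool, replace $p$ by $p\cup w$, remove $v$ from $A$, and start again. The new $p$ is in $\mathcal F$ by (2). The new pool satisfies (1), because $\mathcal F$ is closed under restriction and $v$ has been excluded.

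After each of the first $d$ replacements, $|W|\ge2K$ and $p$ has at most $r+d(r-1)\le L-r$ variables. After $d$ replacements $A$ would be empty. Then $p$ would have no extension to the variables of $W$, contrary to propagation. So the search succeeds earlier. ∎

**Algorithm 3: SieveAcq**

1. Set $C\leftarrow B$, and let $\mathcal F$ contain all patterns.
2. Propagate. If no pattern of $\mathcal F$ violates a constraint of $C$, return $C$.
3. Choose a constraint of $C$, with scope $U$, and an assignment $\pi\in\mathcal F$ of $U$ that violates it. Obtain $p,V,A$ from Lemma 3.
4. Find $c\in C[U\cup V]$, a forbidden tuple $t$ of $c$, a value $z$, and the restriction $w$ of an admissible assignment to $scope(c)$, such that $\kappa_C(e(t,z))\subseteq\kappa_C(a)$ for every admissible $a$ extending $w$.
5. If *Check*$(e(t,z))$ is "yes", delete $c$ from $C$. Otherwise delete $p\cup w$ from $\mathcal F$. Go to step 2.

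### 5.3 Analysis

**Proposition 4.** *If $\Gamma$ has no obstruction, there is $\varepsilon>0$ such that SieveAcq converges in polynomial time, with probability at least $1-1/n$, whenever $\log\ell\le\varepsilon n^{1/(rd+1)}$.*

*Proof.* Since $K=O(\log(n\ell))$, the hypothesis of Lemma 3 holds for small $\varepsilon$. The configuration $(U,V,C[U\cup V],\pi,A)$ is not an obstruction, which says precisely that step 4 has a valid choice. There are polynomially many choices. Each can be verified one constraint at a time, by enumerating the admissible values on its scope. The example $e(t,z)$ assigns all of $V$, so *Check* applies.

We show that step 5 preserves (I). If $e(t,z)$ is positive, then $c\notin C_T$. Otherwise it violates some $c'\in C_T\subseteq C$. Suppose that a solution of $C_T$ extends $p\cup w$. By (I) and Lemma 3(1), it takes values in $A$ on $V$. Its restriction to $U\cup V$ is thus admissible and extends $w$. By step 4 it violates $c'$, a contradiction. So $p\cup w$ may be deleted.

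By Lemma 3(2), $p\cup w$ was in $\mathcal F$. Every iteration therefore shrinks $C$ or $\mathcal F$, and there are polynomially many iterations. At the end, (I) and the stopping condition show that every solution of $C_T$ satisfies $C$. As $C_T\subseteq C$, the two networks are equivalent. ∎

**Theorem 1 (Dichotomy).** *Let $\Gamma$ be a finite language of arity at most $r$ over a domain of size $d$.*

1. *If $\Gamma$ has an obstruction, then it tolerates $\ell$ faults if and only if $\ell=n^{O(\log n)}$.*
2. *Otherwise it tolerates $2^{\Omega(n^{1/(rd+1)})}$ faults.*

*In both cases the learner runs in polynomial time, and it also withstands random faults and polynomially many adaptive faults. It is decidable which case holds.*

*Proof.* Propositions 2, 3 and 4 give everything except decidability. For this, we show that if an obstruction exists, then one exists with $|V|=2r$. Since $|U|\le r$, a finite search then suffices.

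Take a set $V'$ of $2r$ variables. Let $C'$ contain every constraint obtained from a member of $C$ by renaming its variables in $V$ injectively into $V'$. Consider a renamed copy of $c$, a forbidden tuple, a value $z$, and admissible values on its scope. The original obstruction supplies $a^*$ and $c^*$. The scopes of $c$ and $c^*$ together contain at most $2r$ variables of $V$, so the renaming extends injectively to $c^*$. The renamed $c^*$, with the values of $a^*$ on the two scopes and any values in $A$ elsewhere, satisfies the definition. ∎

### 5.4 Particular languages

**Proposition 5.** *If no constant assignment satisfies all relations of $\Gamma$, then $\Gamma$ has an obstruction.*

*Proof.* For each $z$, let $R_z\in\Gamma$ forbid $(z,\dots,z)$. Place one of these relations on distinct variables $U$, with a violating assignment $\pi$. Take $|V|=2r$, $A=D$, and let $C$ contain all constraints on $U\cup V$. Given $c$ and $z$, let $c^*$ be $R_z$ on distinct variables of $V\setminus scope(c)$, and choose $a^*$ to satisfy it. ∎

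This covers every language containing $\ne$ or $<$. It also covers every language with an NP-hard satisfiability problem, unless P = NP.

For languages containing $\ne$, the base $d$ in Proposition 2 is optimal too. In the proof of Proposition 3, let $\hat C$ contain all disequalities and let $a$ be uniform in $D^X$. An example $e$ is positive for $T_a$ only if $a$ is constant on each set of variables that share a value in $e$. Hence $\theta\le d^{\,d-q}$, and $d^{(1-o(1))\lambda-O(1)}$ queries are needed.

**Proposition 6.** *A language over $\{0,1\}$ has no obstruction if and only if all its relations are closed upwards, or all are closed downwards, in the coordinatewise order.*

*Proof.* If all relations are closed upwards, then $e(\pi,1)$ satisfies every constraint that an admissible assignment satisfies. So there is no obstruction. The downward case is symmetric.

Suppose that neither case holds. By Proposition 5 and symmetry, we may assume that every relation contains the all-one tuple. Take $R\in\Gamma$ and tuples $\alpha\le\beta$ with $\alpha\in R$ and $\beta\notin R$. Substitute $x$ in the positions where $\beta$ is $0$, $y$ where $\alpha$ and $\beta$ differ, and $u$ where $\alpha$ is $1$. If $R$ contains the all-zero tuple, identify $u$ with $y$. Otherwise $u$ occurs, and $R(u,\dots,u)$ expresses $u=1$. In both cases we obtain a constraint $S(x,y)$ that allows $(0,0)$ and $(1,1)$ and forbids $(0,1)$, provided that $u=1$ when $u$ is present.

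Let $U$ be the scope of $S(x_0,y_0)$, and let $\pi$ set $x_0=0$ and the rest of $U$ to $1$. Take $|V|=3$ and $A=\{0,1\}$. Let $C$ contain $S$ on all ordered pairs of distinct variables from $\{x_0,y_0\}\cup V$, together with $u=1$ if $u$ is present.

If a forbidden tuple $t$ sets $u=0$, take $c^*$ to be $u=1$. Otherwise $t$ gives different values to its pair, so one member $x$ has a value other than $z$. Pick $y\in V\setminus scope(c)$. The example $e(t,z)$ violates $S(x,y)$ or $S(y,x)$, and both are satisfied when $a^*(y)=a(x)$. ∎

The next example shows that part 2 of Theorem 1 cannot be improved to $2^{\Omega(n)}$.

**Example 2.** Let $D=\{0,1,2\}$, and let $\Gamma$ consist of

$$R_1(x,y):\ x\ne0\ \vee\ y\ne0,\qquad R_2(x,y):\ x=2\Rightarrow y=0 .$$

Suppose that there is an obstruction. For $t=\pi$, the constraint $c^*$ must involve $V$. With $z=1$ it must be of type $R_2$, with its first variable set to $2$ by $\pi$. This forces $0\in A$. With $z=0$ it must be of type $R_1$, and some admissible $a$ is then zero on its scope. Apply the definition to this constraint and this $a$, with $z=1$. The example violates only constraints of type $R_1$ inside that scope, and $a^*$ violates these as well. So $\Gamma$ has no obstruction.

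Now let $n=j^2+1$, with one variable $x_0$ and $j$ groups of size $j$. Let $\hat C$ contain $R_1$ on all pairs of distinct variables in a group, and $R_2(x_0,y)$ for all $y\ne x_0$. Obtain $T$ by keeping $R_2(x_0,y)$ for only one random $y$ in each group. Only $T$ has a solution with $x_0=2$.

An example that separates these targets sets $x_0=2$, has at most one zero in each group, and gives no chosen variable a nonzero value. If it has more than $1+j+j\log^2n$ variables, the last condition holds with probability at most $e^{-\log^2n}$. As in Proposition 3, there is thus some $\ell=2^{O(\sqrt n\log^3n)}$ that $\Gamma$ does not tolerate.

## 6 Protecting Existing Algorithms

The learners above examine the whole bias. We now show how to keep the savings of a better algorithm. Let $\mathcal A$ be a deterministic algorithm that converges on every target within $Q=n^{O(1)}$ queries to a perfect user.

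### 6.1 Shield description

The true class of a small example may be impossible to recover, because the user may be wrong on it while all its large extensions are negative. Shield therefore answers according to an equivalent network $C_T\cup F$, which it builds during the session. Initially $F=\emptyset$ and $B'=B$.

**Algorithm 4: Shield's answer to a query $e$ of $\mathcal A$**

1. If $e$ violates a constraint of $F$, answer "no".
2. Otherwise, if $e$ has at least $K$ variables, answer *Check*$(e)$.
3. Otherwise, call *Test* on the members of $\kappa_{B'}(e)$ in turn. If one is accepted, add it to $F$ and answer "no". If none is, answer "yes".
4. After any "yes", delete $\kappa_B(e)$ from $B'$.

### 6.2 Analysis

**Theorem 2.** *For $\log\ell=n^{o(1)}$, algorithm $\mathcal A$ run through Shield converges with probability at least $1-1/n$ and posts $O(\rho\,s\,d^sK^rQ)$ queries. For polynomial $\ell$ this is $O((k+\log n)\,Q\log^rn)$, and it is $O(Q\log^rn)$ if there are only fixed faults.*

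*Proof.* We claim that $C_T\subseteq B'$ throughout, and that every example answered "yes" is positive. For step 2 this follows from the correctness of *Check*. In step 3, a violated member of $C_T\subseteq B'$ would have been accepted. Hence step 4 deletes no member of $C_T$.

An example answered "yes" satisfies the current $F$, by step 1. It satisfies all later additions to $F$, by step 4. An example answered "no" violates $C_T\cup F$. At every moment, the answers given so far are therefore those of a perfect user with target $C_T\cup F\subseteq B$.

It follows that $\mathcal A$ stops within $Q$ queries and returns a network equivalent to $C_T\cup F$. The members of $F$ were accepted by *Test*, so they are implied by $C_T$. Each answer takes one call to *Check* or $O(K^r)$ calls to *Test*, and Proposition 1 gives the bounds. ∎

For many languages the overhead can be made constant. Suppose that $\ell$ is polynomial, so that $K=O(\log n)$. An *anchor* is a set $P$ of variables contained in no spent set of size less than $K$. A random set of size $s'$ lies in a given set of size less than $K$ with probability at most $(K/n)^{s'}$. For a suitable constant $s'$, it is thus an anchor with probability at least $1-1/(2n)$.

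Once $P$ is chosen, an example that assigns all of $P$ can be classified with $O(1)$ queries. We post it directly if it has fewer than $K$ variables, and otherwise use one trial of *Check*.

**Theorem 3.** *Suppose that fixing some but not all arguments of a relation of $\Gamma$ always gives a relation of $\Gamma$, a full relation or an empty one. Then $O(Q)$ queries suffice to converge with probability at least $1-1/n$ against any polynomial number of fixed faults.*

*Proof.* Draw an anchor $P$ at the start. For each positive $\sigma\in D^P$, let $T_\sigma$ be the network on $X\setminus P$ obtained by substituting $\sigma$ in $C_T$. An example $e$ is positive for $T_\sigma$ exactly when $e\cup\sigma$ is positive for $C_T$. We can thus run $\mathcal A$ on $T_\sigma$ for up to $Q$ queries, ignoring the values it gives to $P$. If $T_\sigma$ has no empty relation, $\mathcal A$ returns an equivalent network.

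If $T_\sigma$ has an empty relation, it is unsatisfiable and the run may end arbitrarily. We stop any run whose answers fit no target, and we classify one solution of each returned network, if there is one. We record that $\sigma$ has no extension if the run was stopped, the network has no solution, or that solution is negative. This determines the solutions of every $T_\sigma$, and hence those of $C_T$.

Return all constraints of $B$ satisfied by these solutions. The number of queries is $O(d^{s'}Q)=O(Q)$. ∎

For instance, linear equations of bounded arity over a fixed finite field have chain length $O(n)$, so $O(n\log n)$ queries to a perfect user suffice [7]. The same bound holds with $n^{100}$ fixed faults.

## 7 Adaptive Faults

In this section $E=\emptyset$, $\gamma=1$, and the user chooses up to $k=n^{O(1)}$ faulty replies during the session. The learner now knows all spent sets. It can therefore choose anchors and fresh trials deterministically, since random choices succeed with positive probability. By Lemma 2, a fresh trial that contains no fault is correct.

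### 7.1 Omissions

**Theorem 4.** *Let $Q$ be the optimal number of queries for deterministic learning from a perfect user. With $k$ adaptive omissions, the optimal number lies between $\max\{Q,k\}$ and $Q+O(k)$.*

*Proof.* For the lower bound, the user may omit nothing, or may omit the first $k$ replies.

For the upper bound, we modify Shield so that it stores its answers, and we replace steps 2 and 3 as follows. Post $e$, and pass the reply on unless it is "?". In that case:

* If $e$ has at most $r$ variables, perform the old step 3. Implement *Test* by repeating fresh trials until one contains no omission.
* Otherwise choose $r+1$ variables of $e$, and recursively answer the $r+1$ examples obtained by removing one of them. Answer "yes" exactly when all of these receive "yes".

In the second case, a constraint is violated by $e$ if and only if it is violated by one of the smaller examples. So the proof of Theorem 2 still applies. Each omitted query is expanded at most once, at a cost of $O(1)$ queries or calls to *Test*. It also spoils at most one trial. Trials have constant size, so the extra cost is $O(k)$. ∎

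### 7.2 WeighAcq description

A lie cannot be recognized when it is told, so WeighAcq accumulates evidence instead. It keeps a counter $pos(c)$ for each $c\in B$ and a counter $neg(a)$ for each complete assignment $a$, all initially zero. A *conflict* is a pair $(a,c)$ such that $a$ violates $c$. Its weight is $2^{-neg(a)-pos(c)}$, and $\Phi$ denotes the total weight of all conflicts.

A constraint $c$ is *light* if the conflicts $(a',c')$ in which $a'$ violates $c$ weigh less than $\Phi/(2\nu)$ in total. An assignment $a$ is *light* if the conflicts $(a',c')$ in which $a$ violates $c'$ weigh less than $\Phi/(2\nu)$ in total. An assignment is *balanced* if it is not light and violates no light constraint.

Function *Locate*$(a)$ chooses a new anchor $P$ and sets $Y=X\setminus P$. While $|Y|>r$, it splits $Y$ into $r+1$ nearly equal parts and discards a part whose removal leaves $a_{P\cup Y}$ classified as negative. It gives up if there is no such part. It posts $O(\log n)$ queries. If $a$ is negative and the replies are correct, it returns a negative example of constant size, because a violated scope misses one of the parts.

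**Algorithm 5: WeighAcq**

Set $G\leftarrow\emptyset$. While $\Phi\ge4^{-k}$, perform the following round.

1. Choose a balanced $a$ and run one trial of *Check*$(a)$. If it returns "yes", increment $pos(c)$ for all $c\in\kappa_B(a)$ and end the round.
2. Run one trial of *Test* on each member of $\kappa_G(a)$, deleting the rejected ones from $G$, until one is accepted.
3. If none was accepted, call *Locate*$(a)$. Add to $G$ the constraints violated by the example it returns, if any, and repeat step 2 once.
4. If a constraint $c$ was accepted, increment $neg(a')$ for every $a'$ that violates $c$.

Finally, return $C_L=\{c\in B: pos(c)\le k\}$.

### 7.3 Analysis

**Lemma 4.** *A balanced assignment always exists.*

*Proof.* Take an inclusion-minimal set of light constraints that is equivalent to the set of all light constraints. It is non-redundant, so it has at most $\nu$ members. Hence the conflicts whose assignment violates a light constraint weigh less than $\Phi/2$.

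Next, take an inclusion-minimal set of light assignments that together violate every constraint violated by some light assignment. Each member violates a constraint that the others satisfy. These constraints form a non-redundant network, so there are at most $\nu$ members. Hence the conflicts whose assignment is light also weigh less than $\Phi/2$.

Some conflict belongs to neither class, and its assignment is balanced. ∎

**Theorem 5.** *Against $k$ adaptive faults, WeighAcq always converges and posts*

$$O\big(\nu(k+n)+\min\{|C_T|+k,\ \nu(k+n)\}\log n\big)$$

*queries. Any learner that converges with probability $2/3$ against $k$ adaptive lies needs at least $(k+1)\nu/3$ queries. The optimum is therefore within a factor $O(\log n)$ of $k\nu$ when $k\ge n$, and is $\Theta(k\nu)$ when $k\ge n^r$.*

*Proof. Correctness.* Each increment of $pos(c)$ for $c\in C_T$ requires a new fault, so $C_T\subseteq C_L$. Likewise $neg(a)\le k$ for every solution $a$ of $C_T$. At the end, every conflict has $neg(a)+pos(c)>2k$. Any constraint violated by a solution of $C_T$ therefore has $pos(c)>k$ and lies outside $C_L$.

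*Number of queries.* No query is used in two rounds, so at most $k$ rounds contain a fault. Every other round increments counters. Since $a$ is balanced, a round that increments counters multiplies $\Phi$ by at most $1-1/(4\nu)$. Initially $\Phi\le d^n|B|$, so there are $O(\nu(k+n))$ rounds.

A fault-free round that calls *Locate* adds to $G$ a member of $C_T$ that was absent from it. Members of $C_T$ are deleted from $G$ at most $k$ times. Thus *Locate* is called at most $|C_T|+2k$ times, and at most once per round. Each call adds $O(1)$ constraints to $G$, and each rejection by *Test* removes one. The remaining cost is $O(1)$ per round.

*Lower bound.* Let $C$ be a non-redundant network of size $\nu$, and run the learner with a perfect user for $C$. Let $N_c$ count the distinct queries that violate $c$ and no other member of $C$. A user with target $C\setminus\{c\}$ can lie on the first $k$ of them. The two runs then coincide unless $N_c>k$. The targets are inequivalent, so $\Pr[N_c>k]\ge1/3$. No query is counted for two constraints, and hence the expected number of queries is at least $(k+1)\nu/3$.

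The last statement follows from $|C_T|=O(n^r)$ and $\nu=\Omega(n)$. ∎

## 8 Discussion

### 8.1 On partial queries and randomness

Both are essential. With complete queries alone, one fault can prevent convergence: a user who rejects the unique solution cannot be distinguished from a user with an unsatisfiable target. Against a deterministic learner, the lies in Theorem 5 can be fixed in advance. Such a learner needs $\Omega(\ell\nu)$ queries against $\ell$ fixed faults, whereas Theorems 2 and 3 hold for every polynomial $\ell$.

### 8.2 On what remains open

Our results are asymptotic and we report no experiments. The constants grow quickly with $d$ and $r$, and the learner must know bounds on the faults. WeighAcq takes exponential time as described, and the algorithm of Theorem 3 needs a constraint solver. We have not determined the exact cost of fewer than $n$ lies. Nor have we determined the exact threshold of each language without an obstruction. Example 2 shows that this threshold can be exponential in only a fractional power of $n$.

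## 9 Conclusion

Partial queries carry enough redundancy to correct persistent errors and omissions without equivalence queries. Every finite language tolerates a quasi-polynomial number of maliciously fixed faults, and a finite obstruction decides whether this is the limit or whether $2^{n^{\Omega(1)}}$ faults can be overcome. Existing algorithms can be protected with a small asymptotic overhead. When faults are chosen adaptively, omissions remain cheap, while the cost of lies is governed by non-redundancy.

## References

1. E. Alanazi, M. Mouhoub, S. Zilles. The complexity of learning acyclic conditional preference networks. arXiv:1801.03968, 2018.
2. D. Angluin, J. Chen. Learning a hidden hypergraph. *JMLR* 7, 2006.
3. D. Angluin, M. Kriķis, R. Sloan, G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 1997.
4. D. Angluin, D. Slonim. Randomly fallible teachers: learning monotone DNF with an incomplete membership oracle. *Machine Learning* 14, 1994.
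5. N. Belmecheri, A. Gotlieb, N. Lazaar, H. Spieker. Learning symbolic constraint representations from examples: a neuro-symbolic approach. arXiv:2609.12267, 2026.
6. C. Bessiere et al. Constraint acquisition via partial queries. *IJCAI*, 2013. Extended as: Learning constraints through partial queries. *Artificial Intelligence* 319, 2023.
7. C. Bessiere, C. Carbonnel, G. Katsirelos. Chain length and CSPs learnable with few queries. *AAAI*, 2020.
8. L. Bisht, N. Bshouty, L. Khoury. Learning with errors in answers to membership queries. *JCSS* 74, 2008.
9. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS* 47, 1993.
10. J. Brakensiek, V. Guruswami, A. Putterman. Separating non-redundancy and chain length. arXiv:2609.17914, 2026.
11. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM* 42, 1995.
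12. A. DePavia, O. Medrano Martín del Campo, E. Tani. Optimal algorithms for learning partitions with faulty oracles. *NeurIPS*, 2024.
13. E. Freuder. Synthesizing constraint expressions. *CACM* 21, 1978.
14. S. Goldman, M. Kearns, R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM J. Computing* 22, 1993.
15. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 1982.
16. S. Prestwich. Robust constraint acquisition by sequential analysis. *ECAI*, 2020.
17. R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *JCSS* 20, 1980.
18. D. Tsouros, K. Stergiou. Efficient multiple constraint acquisition. *Constraints* 25, 2020; arXiv:2109.05920.
19. D. Tsouros, K. Stergiou, C. Bessiere. Omissions in constraint acquisition. *CP*, 2020.
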